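# Critical block thresholds for wavelet estimation of the derivatives of a density under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the threshold constant and the block length can be when the $d$-th derivative of a density is estimated from right censored data by block thresholding. We assume that the censoring distribution is continuous, and that the density is continuous and bounded away from zero near an estimation interval lying strictly inside the follow-up period. On Besov classes in the dense zone we find critical constants, above which the usual block thresholding rate holds and below which a power of $n$ is lost. If the blocks have length proportional to $\log n$ and the finest level has $o(n/\log n)$ coefficients, the critical constant is given by a Szegő formula. For $d\ge1$ it always exceeds the chi-square value. If the finest level has of order $n$ coefficients, no constant works with such blocks. The shortest blocks that work then have length of order $(\log n/\log\log n)^2$, and their critical constant is again explicit. Both results follow from one large deviation formula, which also covers the transition between them.

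*AMS subject classifications:* 62G07, 62N02, 60F10

*Keywords:* Block thresholding; Censored data; Derivative of a density; Large deviations; Toeplitz matrix

## 1. Introduction

Derivatives of a density are needed to locate modes and to estimate scores and Fisher information (Bhattacharya, 1967). Wavelet estimators of them were studied by Hall and Patil (1995) and Prakasa Rao (1996). In survival studies the observations are censored, and the empirical wavelet coefficients become Kaplan–Meier integrals (Li, 2003).

Block thresholding keeps or discards these coefficients in groups. It has three tuning parameters: the block length $l$, the threshold constant $C$ and the finest level $R$. Hall, Kerkyacharian, and Picard (1998) used $l=(\log n)^2$ for density estimation, and Chicken and Cai (2005) used $l=\log n$. Li (2008) treated censored data. Shirazi, Chaubey, Doosti, and Nirumand (2012) treated derivatives under censoring, with $l=\log n$ and $2^R\asymp n/l^2$. These papers give sufficient values of $C$, obtained from concentration inequalities. Remark 3.2 of the last one raises the choice of $l$ and $C$, and refers to the Gaussian theory for $l$.

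For independent Gaussian noise, Cai (1999, 2002) derived the block length $\log n$ and the constant $4.50524$ from the chi-square tail. Sufficient constants are available for correlated Gaussian noise (Chesneau, Fadili, & Starck, 2010) and for derivatives in Gaussian models (Navarro, Chesneau, Fadili, & Sassi, 2013). Minimal constants are known for Gaussian model selection (Birgé & Massart, 2007) and for term-by-term density thresholding (Reynaud-Bouret, Rivoirard, & Tuleau-Malot, 2011). We know of no sharp constant for block thresholding of a density, even with $d=0$ and no censoring.

We ask whether the chi-square calibration is correct for these estimators, and what replaces it when it is not. It fails for two reasons. First, differentiation correlates the coefficients, and the critical constant depends on their whole spectral density. Second, at fine resolution one cluster of observations can carry a block over the threshold. The first effect is governed by $f/(1-G)$, where $f$ is the density and $G$ the censoring distribution. The second brings in $1/(1-G)^2$ and changes the order of the required block length. Under the conditions of Section 3 we compute both effects exactly. We also show that, at intermediate levels, decorrelating the coefficients cannot lower the block energy that is uniformly detectable.

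The Gaussian rate function below is classical (Bryc & Dembo, 1997). Large deviations caused by one large summand go back to Nagaev (1969). Chatterjee and Harel (2020) proved localization for another quadratic functional of a Poisson process, the edge count of a geometric graph. Our separation of clusters from background uses a pigeonhole argument familiar from concentration-compactness (Lions, 1984). The detection bound uses the Gaussian mixture method of minimax testing (Ingster & Suslina, 2003).

Section 2 introduces the wavelets and the rate functions. Section 3 defines the estimator and states the results. Section 4 evaluates them in two examples. The proofs are in the Appendix.

## 2. Preliminaries on wavelets, Besov spaces and rate functions

Throughout, $|\cdot|$ is the Euclidean norm, and $K$ and $c$ are positive constants that may change from line to line.

### 2.1. Wavelet system

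Fix an integer $d\ge0$. Let $\phi$ and $\psi$ be the real orthonormal scaling function and wavelet of a multiresolution analysis. Both are assumed to have $d$ continuous derivatives and support in $[0,N]$, with $N$ an integer (Daubechies, 1992). Put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, define $\phi_{jk}$ likewise, and let $g_k=\psi^{(d)}(\cdot-k)$.

The Gram matrix $\Sigma_l$ of $g_0,\dots,g_{l-1}$ is a Toeplitz matrix. Its symbol is the trigonometric polynomial
$$m(\omega)=\sum_k\langle g_0,g_k\rangle e^{ik\omega}=\sum_k|\omega+2\pi k|^{2d}\,|\hat\psi(\omega+2\pi k)|^2 ,$$
where $\hat\psi$ is the Fourier transform of $\psi$. Define
$$\bar m=\frac1{2\pi}\int_{-\pi}^{\pi}m=\|\psi^{(d)}\|_2^2,\qquad m^*=\max_\omega m(\omega),\qquad b^2=\max_x\sum_kg_k(x)^2 .$$
The eigenvalues of $\Sigma_l$ lie in $[0,m^*]$. By Szegő's theorem, $l^{-1}\operatorname{tr}\varphi(\Sigma_l)\to(2\pi)^{-1}\int_{-\pi}^\pi\varphi(m)$ for every continuous $\varphi$ on that interval (Grenander & Szegő, 1958).

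### 2.2. Besov spaces

Let $U$ be a compact interval, $1\le p\le\infty$ and $s>1/p$. Write $\bar p=\min(p,2)$ and $\sigma=s+1/2-1/\bar p$. Suppose that $\sigma>d$ and that $\psi$ has more than $s$ vanishing moments.

We use the following standard facts (Härdle, Kerkyacharian, Picard, & Tsybakov, 1998). A bounded subset of $B^s_{p,\infty}(U)$ is uniformly bounded and equicontinuous. Its members have $f^{(d)}\in L^2(U)$ and satisfy
$$\Big(\sum_k|\langle f^{(d)},\psi_{jk}\rangle|^{\bar p}\Big)^{1/\bar p}\le K2^{-j(\sigma-d)},\tag{2.1}$$
where the sum is over wavelets supported in $U$.

### 2.3. Rate functions

The Gaussian rate function is
$$I(x)=\sup_{0\le t<1/(2m^*)}\Big\{tx+\frac1{4\pi}\int_{-\pi}^{\pi}\log(1-2tm(\omega))\,d\omega\Big\}.\tag{2.2}$$
It is convex and Lipschitz, vanishes for $x\le\bar m$, and increases strictly to infinity on $[\bar m,\infty)$. We write $I^{-1}$ for its inverse on that half-line.

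Since $m$ is smooth, $(2\pi)^{-1}\int m/(1-2tm)$ diverges as $t\uparrow1/(2m^*)$. For $x>\bar m$ the supremum is attained where this integral equals $x$, namely at $t=I'(x)<1/(2m^*)$. Szegő's theorem and the Gärtner–Ellis theorem give
$$r^{-1}\log P\{|N(0,\Sigma_r)|^2>xr\}\to-I(x)\qquad(r\to\infty).\tag{2.3}$$

Let $\Phi(u)=u\log u-u+1$. The cost of a cluster is
$$J(y)=\inf\Big\{\int\Phi(u(x))\,dx:\ u\ge0,\ u=1\text{ off a bounded set},\ \sum_k\langle u-1,g_k\rangle^2\ge y\Big\}.$$
For $\kappa>0$ and $x\ge0$, the two costs combine into
$$I_\kappa(x)=\inf_{0\le y\le x}\{I(x-y)+\kappa J(y/\kappa)\}.\tag{2.4}$$
We put $I_\infty=I$.

**Lemma 2.1.**

(a) $I_\kappa(x)$ is jointly continuous and vanishes exactly when $x\le\bar m$. Moreover $I_\kappa\le I_{2\kappa}\le I$, and $I_\kappa(\theta^2x)\le\theta I_\kappa(x)$ for $0<\theta\le1$.

(b) For each $x_0$ there is a finite $\kappa_0$ such that $I_\kappa=I$ on $[0,x_0]$ whenever $\kappa\ge\kappa_0$.

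(c) As $\kappa\to0$, uniformly on compact subsets of $(\bar m,\infty)$,
$$I_\kappa(x)\sim b^{-1}\sqrt{\kappa(x-\bar m)}\,\log(\kappa^{-1/2}).$$

(d) $m(0)=4^dm(\pi)$ and $m(0)\ge(2\pi)^{2d}$.

## 3. Critical thresholds for the estimator of the $d$-th derivative

Let $X_1,\dots,X_n$ be i.i.d. lifetimes with distribution function $F$ and density $f$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times with distribution function $G$, independent of the lifetimes. We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1(X_i\le Y_i)$. Denote the Kaplan–Meier estimators by $\hat F_n$ and $\hat G_n$, and put
$$\bar G=1-G,\qquad v=f/\bar G,\qquad h=f\bar G .$$

Fix $U=[t_0,T]$ and a nondegenerate compact interval $\Delta\subset(t_0,T)$. We use only those indices $(j,k)$ for which $2^{-j}[k,k+N]$ meets $\Delta$. The first level $j_0$ is fixed and so large that all these intervals lie in $U$. The coefficients of $f^{(d)}$ and their estimators are
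$$\beta_{jk}=(-1)^d\int\psi_{jk}^{(d)}\,dF,\qquad 
\hat\beta_{jk}=(-1)^d\int\psi^{(d)}_{jk}\,d\hat F_n=\frac{(-1)^d}{n}\sum_{i=1}^n\frac{\delta_i\,\psi_{jk}^{(d)}(Z_i)}{1-\hat G_n(Z_i-)} .$$
Define $\hat\alpha_k$ in the same way from $\phi_{j_0k}$.

Divide each level into blocks $B$ of $l$ consecutive indices, allowing shorter blocks at the two ends. The estimator is
$$\hat f^{(d)}=\sum_k\hat\alpha_k\phi_{j_0k}+\sum_{j=j_0}^R\sum_B\mathbf 1\Big(l^{-1}|\hat\beta_B|^2>\frac{C\,4^{jd}}n\Big)\sum_{k\in B}\hat\beta_{jk}\psi_{jk},\qquad C>0.\tag{3.1}$$
Its risk is $\mathcal R_n(f)=E\int_\Delta(\hat f^{(d)}-f^{(d)})^2$. We assume the following.

**(C1)** $G$ is continuous and $G(T)<1$.

**(C2)** $\mathcal F$ is a nonempty family of densities, equicontinuous on $U$. For some $\eta>0$, every member satisfies $\eta\le f\le1/\eta$ on $U$, $F(T)\le1-\eta$ and $f^{(d)}\in L^2(U)$.

**(C3)** $l\to\infty$, $l=n^{o(1)}$, $2^R\le n$, and $2^R=n^{a+o(1)}$ for some $a\in(0,1]$.

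The family $\mathcal F$ may consist of a single density. Put $\mu_n=n2^{-R}$ and
$$v^*=\sup_{f\in\mathcal F,\,x\in\Delta}v(x),\qquad 
\Gamma_n(C)=l\inf_{f\in\mathcal F,\,x\in\Delta}I_{\mu_nh(x)/l}\big(C/v(x)\big).$$
The ideal block risk is
$$\mathcal O_n(f)=\sum_{j=j_0}^R\sum_B\min\Big(|\beta_B|^2,\frac{l\,4^{jd}}n\Big)+\sum_{j>R}\sum_k\beta_{jk}^2 .$$

**Theorem 3.1.** *Assume (C1)–(C3), and let $C\ne\bar mv^*$ and $0<\varepsilon<1$. There is a constant $K$ such that the following hold for all large $n$.*

(i) *For every $f\in\mathcal F$,*
$$\mathcal R_n(f)\le K\,\mathcal O_n(f)+n^{\varepsilon-1}\big\{1+2^{(2d+1)R}e^{-(1-\varepsilon)\Gamma_n(C)}\big\}.$$
*This remains true if $C$ is replaced in (3.1) by a statistic that lies in a fixed interval $[C,C']$ with probability $1-O(n^{-2d-3})$, uniformly over $\mathcal F$.*

(ii) *Conversely,*
$$\sup_{f\in\mathcal F}\mathcal R_n(f)\ge n^{-\varepsilon-1}\,2^{(2d+1)R}e^{-(1+\varepsilon)\Gamma_n(C)}.$$
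*This remains true if the thresholds in (3.1) are lowered in any way.*

To obtain rates we add a smoothness condition.

**(C4)** $\mathcal F$ is bounded in $B^s_{p,\infty}(U)$, where $s>1/p$ and $\bar p\sigma>2d$ (the dense zone). The wavelet has more than $s$ vanishing moments, and $a(\sigma-d)>(s-d)/(2s+1)$.

The last inequality makes the levels beyond $R$ negligible. It follows from the others when $a=1$. Let
$$r_n=l^{\frac{(2-\bar p)(2d+1)}{\bar p(2s+1)}}\;n^{-\frac{2(s-d)}{2s+1}},\qquad \gamma=(2d+1)\Big(a-\frac1{2s+1}\Big)>0 .$$
For $p\ge2$, $r_n$ is the usual minimax rate. For $p<2$ and $l=\log n$, it is the rate stated by Shirazi et al. (2012).

Call $C$ *adequate* if $\sup_{\mathcal F}\mathcal R_n=O(r_n)$. Call $C^*$ *critical* if every $C>C^*$ is adequate, while for every $C<C^*$ there is $c>0$ with $\sup_{\mathcal F}\mathcal R_n\ge n^cr_n$ for all large $n$.

**Theorem 3.2.** *Assume (C1)–(C4). A constant $C>\bar mv^*$ is adequate if $\liminf\Gamma_n(C)/\log n>\gamma$, and is not adequate if this lower limit is less than $\gamma$. Furthermore:*

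(i) *An adequate constant exists if and only if*
$$\liminf_{n\to\infty}\frac{\sqrt{\mu_nl}\,\log\big(1+\sqrt{l/\mu_n}\big)}{\log n}>0 .$$

(ii) *If $\mu_n/\log n\to\infty$ and $l\sim\ell\log n$ with $0<\ell<\infty$, the critical constant is*
$$C^*=v^*\,I^{-1}(\gamma/\ell).\tag{3.2}$$

(iii) *If $\mu_n/\log n\to0$ and $l\sim\ell\,(\log n)^2/\{\mu_n\log^2(\mu_n^{-1}\log n)\}$ with $0<\ell<\infty$, the critical constant is*
$$C^*=\sup_{f\in\mathcal F,\,x\in\Delta}\Big\{\frac{\bar m\,f(x)}{1-G(x)}+\frac{b^2\gamma^2}{\ell\,(1-G(x))^2}\Big\}.\tag{3.3}$$

Since the coefficients are correlated, one might hope to improve the block test by whitening them or by using neighbouring blocks. The next theorem shows that, at intermediate levels, neither lowers the block energy that can be detected uniformly. Its alternatives are uniformly close to $f_0$ but are not restricted to a fixed Besov ball.

**Theorem 3.3.** *Assume (C1), let $\{f_0\}$ satisfy (C2), and let $l\to\infty$ with $l=n^{o(1)}$. Let $2^j=n^{\alpha+o(1)}$ with $0<\alpha<1$. Let $B$ be a block at level $j$ whose supporting interval contains a fixed interior point $x_0$ of $\Delta$. Put*
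$$v_0=f_0(x_0)/\bar G(x_0),\qquad \mathcal E(f)=n|\beta_B(f)|^2/(4^{jd}\,l\,v_0).$$
*Suppose that $\mathcal E(f_0)\to0$, and fix $\lambda>\bar m$.*

(i) *With $C=\lambda v_0$, rule (3.1) keeps $B$ with probability $e^{-lI(\lambda)+o(l)}$ under $f_0$. It keeps $B$ with probability tending to one under any densities $f_n$ with $\sup_{[0,T]}|f_n-f_0|\to0$ and $\liminf\mathcal E(f_n)>\lambda-\bar m$.*

(ii) *Let $A_n$ be any events determined by the whole sample with $P_{f_0}(A_n)\le e^{-lI(\lambda)+o(l)}$. For every $z\in(0,\lambda-\bar m)$ there are densities $f_n$ with $\sup_{[0,T]}|f_n-f_0|\to0$, $\mathcal E(f_n)\to z$ and $P_{f_n}(A_n)\to0$.*

**Remark 3.1.** For $d=0$ we have $m\equiv1$. Then (3.2) equals $\lambda v^*$, where $\lambda>1$ solves $\lambda-1-\log\lambda=2\gamma/\ell$. With $a=\ell=1$, this root increases to Cai's $4.50524$ as $s\to\infty$.

For $d\ge1$, Lemma 2.1(d) shows that $m$ is never constant. Strict concavity of the logarithm in (2.2) then gives $C^*>\lambda\bar mv^*$, with $\lambda$ the same root. Thus the chi-square calibration with the correct variance loses a power of $n$, whichever wavelet is used. Since $I(x)\le(x-\bar m)/(2m^*)$ for $x\ge\bar m$, we also have
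$$C^*\ge v^*\{\bar m+2\gamma(2\pi)^{2d}/\ell\}.\tag{3.4}$$

**Remark 3.2.** If $2^R\asymp n$, Theorem 3.2(i) says that an adequate constant exists exactly when $l$ is at least of order $(\log n/\log\log n)^2$. Blocks of length $\log n$ therefore fail at this resolution, even for $d=0$ and complete data. With $l=(\log n)^2$, every $C>\bar mv^*$ is adequate. Blocks of length $\log n$ admit an adequate constant exactly when $2^R=O(n/\log n)$.

**Remark 3.3.** The threshold in Shirazi et al. (2012, Eq. (3.8)) is $C/n$, without the factor $4^{jd}$. For $d\ge1$ this corresponds at level $R$ to the constant $C4^{-Rd}\to0$. The proof of Theorem 3.1(ii) uses only that level. It gives a risk of at least $n^{2d-o(1)}$ for each density satisfying (C2), under (C1). Their Theorem 3.1 therefore does not hold as printed when $d\ge1$. Under our conditions, Theorem 3.2(ii) recovers its rates for the rescaled threshold.

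**Remark 3.4.** In case (ii) of Theorem 3.2, neither $F$ nor $G$ need be known. Let
$$\hat v=\sup_{x\in\Delta}\frac{n^{1/4}\{\hat F_n(x+n^{-1/4})-\hat F_n(x)\}}{1-\hat G_n(x)} .$$
By equicontinuity and inequality (A.7) below, applied to both Kaplan–Meier estimators, $\hat v=\max_\Delta v+o(1)$ outside an event of probability smaller than every power of $n$. Split $\mathcal F$ into finitely many subfamilies on which $\max_\Delta v$ is nearly constant, and apply Theorem 3.1(i) to each. This shows that $C=\lambda\hat v$ gives the rate $r_n$ for every $\lambda>I^{-1}(\gamma/\ell)$.

**Remark 3.5.** We do not decide the case $C=C^*$. Nor do we claim that $C^*$ minimizes the leading constant of the risk.

## 4. Two examples

We evaluate the formulas for the two models simulated by Shirazi et al. (2012). In each, $\mathcal F$ is a single density.

**Example 1.** Let $f(x)=30x(1-x)^4$ and let $G$ be uniform on $(0,1)$. Take $U\subset(0,1)$ and $1/4\in\Delta$. Then $v(x)=30x(1-x)^3$ and $v^*=405/128$. Let $l\sim\log n$ and $2^R\asymp n/l^2$.

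For $d=0$, the constant $14.26$ is adequate for every $s$ allowed by (C4), whatever the value of $T$. The earlier sufficient constant contains the factor $[(1-F(T))(1-G(T))]^{-2}$, which is about $10^7$ at $T=0.8$. For $d=1$ and $s=p=2$ we have $\gamma=12/5$, and (3.4) gives $C^*>599$ for every wavelet.

**Example 2.** Let $f(x)=e^{-x}$, $\bar G(x)=e^{-x/5}$ and $\Delta=[x_1,x_2]$. Formula (3.2) gives $C^*=e^{-4x_1/5}I^{-1}(\gamma/\ell)$. The threshold is decided at the left end, where the variance is largest. Formula (3.3) gives
$$C^*=\max_{x\in\{x_1,x_2\}}\{\bar m\,e^{-4x/5}+b^2\gamma^2e^{2x/5}/\ell\}.$$
For large $x_2$ this is decided at the right end. The variance is smallest there, but individual Kaplan–Meier weights are largest.

## Appendix. Proofs

We first prove Lemma 2.1. We then establish a large deviation result for a Poisson model of one block, and transfer it to the Kaplan–Meier coefficients.

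### Proof of Lemma 2.1

Write $\mathbf g(x)=(g_k(x))_k$, so that $b=\max|\mathbf g|$. By continuity, for $0<\varepsilon<b$ there are an interval $V\subset[N,N+2]$ and a unit vector $\mathbf n$ such that
$$\langle\mathbf g(x),\mathbf n\rangle\ge b-\varepsilon\qquad(x\in V).\tag{A.1}$$
Taking $u=1+t\mathbf 1_V$ shows that $J(0+)=0$, and that $J(y)\le(1+o(1))\,b^{-1}\sqrt y\log\sqrt y$ as $y\to\infty$.

For a lower bound, let $u$ be feasible for $J(y)$ with $y>0$. Put $z_k=\langle u-1,g_k\rangle$ and $\chi=\sum_kz_kg_k/|z|$. Then $\|\chi\|_\infty\le b$, $\|\chi\|_2^2\le m^*$ and $\langle u-1,\chi\rangle\ge\sqrt y$. Integrating the inequality $\Phi(u)\ge t\chi(u-1)-(e^{t\chi}-1-t\chi)$ gives
$$J(y)\ge t\sqrt y-\tfrac12m^*t^2e^{tb}\qquad(t>0).$$
Small $t$ shows that $J(y)>0$. The choices $t=\sqrt y/m^*$ and $t=(1-\varepsilon)b^{-1}\log\sqrt y$ give, respectively,
$$\liminf_{y\to0}\frac{J(y)}y\ge\frac1{2m^*},\qquad J(y)\sim b^{-1}\sqrt y\log\sqrt y\quad(y\to\infty).\tag{A.2}$$

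(a) The function $J$ is nondecreasing. It is subadditive, because two profiles can be placed far apart by an integer translation. Since $J(0+)=0$, it is continuous. Replacing $u$ by $1+\theta(u-1)$ gives $J(\theta^2y)\le\theta J(y)$, and convexity gives $I(\theta^2x)\le\theta^2I(x)$. All assertions now follow from (2.4).

(b) We may assume $x_0>\bar m$. For $0\le y\le x\le x_0$ we have $I(x-y)\ge I(x)-I'(x_0)y$. Since $I'(x_0)<1/(2m^*)$, (A.2) gives $\kappa J(y/\kappa)\ge I'(x_0)y$ for all large $\kappa$.

(c) The choice $y=x-\bar m$ and (A.2) give the upper bound. This bound tends to zero, so every minimizer has $y\ge x-\bar m-o(1)$. Then (A.2) gives the lower bound.

(d) Let $H$ be the low-pass filter. Then $\hat\phi(2\omega)=H(\omega)\hat\phi(\omega)$ and $|\hat\psi(2\omega)|=|H(\omega+\pi)\hat\phi(\omega)|$. Here $H(0)=1$, $H(\pi)=0$, and $|H|$ is even and $2\pi$-periodic. Hence $\hat\psi(2\pi k)=0$ for even $k$, while for odd $k$
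$$|\hat\psi(2\pi k)|=|\hat\phi(\pi k)|=|\hat\psi(\pi k)| .$$
This gives $m(0)=4^dm(\pi)$. The inequality follows from $\sum_k|\hat\psi(2\pi k)|^2=1$ and $\hat\psi(0)=0$. □

### The energy of one block

**Lemma A.1.** *Consider a sequence along which $l\to\infty$ and $\nu$ stays bounded away from zero. Let $\rho$ and $w$ be functions on $[0,l+N-1]$ that tend uniformly to one. Let $\Pi$ be a Poisson process on this interval with intensity $\nu\rho$, let $\tilde\Pi=\Pi-\nu\rho\,dx$, and put*
$$\xi_k=\nu^{-1/2}\int g_kw\,d\tilde\Pi,\qquad0\le k<l .$$
*Then $|\xi|^2/l\to\bar m$ in probability. If $x_l$ and $x_l'$ both tend to $x>\bar m$, then*
$$-\log P(|\xi|^2>x_ll)\sim l\,I_{\nu/l}(x'_l).$$

**Proof.** The $\xi_k$ are $N$-dependent, have bounded fourth moments, and satisfy $E\xi_k^2\to\bar m$ uniformly. This proves the first assertion. For the second, we may pass to a subsequence on which $\nu/l\to\kappa\in[0,\infty]$. By Lemma 2.1 and monotonicity of the probability, it suffices to treat $x_l=x_l'=x$.

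Let $\mathbf e$ be a vector of functions forming an orthonormal basis of the span of the restrictions $g_k|_{[0,1]}$. It has at most $N$ components, all bounded. For the cell $[i,i+1)$ put
$$\zeta_i=\nu^{-1/2}\int_{[i,i+1)}\mathbf e(\cdot-i)\,w\,d\tilde\Pi .$$
These vectors are independent, and $\xi=M\zeta$ for a matrix $M$ with $MM^\top=\Sigma_l$. The matrix $M^\top M$ has norm at most $m^*$ and links only cells at distance less than $N$. For a set $S$ of cells, $\zeta^S$ denotes $\zeta$ with the entries outside $S$ set to zero.

The exponential formula for Poisson integrals and Bennett's inequality give
$$\log Ee^{\langle\mathbf y,\zeta_i\rangle}\le\tfrac12(1+o(1))|\mathbf y|^2e^{K|\mathbf y|/\sqrt\nu},\tag{A.3}$$
$$P(|\zeta_i|>r)\le K\exp\{-cr\sqrt\nu\log(1+r/\sqrt\nu)\}.\tag{A.4}$$

*Upper bound for $\kappa=\infty$.* Fix $\varepsilon\in(0,1)$. There is $\tau>1$, tending to one as $\varepsilon\to0$, such that eventually
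$$E\big[e^{\langle\mathbf y,\zeta_i\rangle};\,|\zeta_i|\le\varepsilon\sqrt\nu\big]\le e^{\tau|\mathbf y|^2/2}\qquad\text{for all }\mathbf y .$$
For $|\mathbf y|\le2\varepsilon\sqrt\nu$ this follows from (A.3). For larger $\mathbf y$, the exponent on the left is at most $|\mathbf y|^2/2$.

Let $A_S$ be the event that $|\zeta_i|\le\varepsilon\sqrt\nu$ for all $i\notin S$. Let $W$ be an independent standard normal vector in $\mathbb R^l$. For $0\le t<1/(2m^*)$,
$$E\big[e^{t|M\zeta^{S^c}|^2/\tau};A_S\big]=E\big[e^{\sqrt{2t/\tau}\,\langle M^\top W,\,\zeta^{S^c}\rangle};A_S\big]\le Ee^{t|M^\top W|^2}=\det(\mathrm{Id}-2t\Sigma_l)^{-1/2}.$$
By Szegő's theorem, for fixed $z$ and uniformly in $S$,
$$P(|M\zeta^{S^c}|^2\ge zl,\ A_S)\le e^{-lI(z/\tau)+o(l)}.\tag{A.5}$$
So far we have not used the value of $\kappa$. If $\kappa=\infty$, then (A.4) gives $l^{-1}\log P(A_\emptyset^c)\to-\infty$. Take $S=\emptyset$ and let $\varepsilon\to0$.

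*Upper bound for $0<\kappa<\infty$.* We have
$$\nu^{-1}\log Ee^{\sqrt\nu\langle\mathbf y,\zeta_i\rangle}\to\int_0^1\big(e^{\langle\mathbf y,\mathbf e\rangle}-1-\langle\mathbf y,\mathbf e\rangle\big).$$
The limit is finite and smooth. It is the convex conjugate of
$$\mathbf z\mapsto\inf\Big\{\int_0^1\Phi(u):\int_0^1(u-1)\mathbf e=\mathbf z\Big\},$$
which is convex and, by uniform integrability, lower semicontinuous. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), any fixed number of the $\zeta_i/\sqrt\nu$ satisfy a joint large deviation principle at speed $\nu$, with the sum of these functions as rate.

For $S$ of bounded size, $|M\zeta^S|^2$ is bounded by the corresponding sum over all $k\in\mathbb Z$. That sum is one of finitely many quadratic forms in $(\zeta_i)_{i\in S}$. Hence, uniformly in such $S$,
$$P(|M\zeta^S|^2\ge yl)\le e^{-l\kappa J(y/\kappa)+o(l)}.\tag{A.6}$$

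For a unit vector $\mathbf y$, (A.3) gives $Ee^{\sqrt\nu\langle\mathbf y,\zeta\rangle}\le e^{K\nu}$. A $1/2$-net of the unit sphere then yields $P(|\zeta|^2>Q\nu)\le e^{Kl-\sqrt Q\,\nu/2}$. Fix $Q$ so large that this is at most $e^{-lI_\kappa(x)}$.

Suppose that $|\zeta|^2\le Q\nu$. For some $r\in\{1,\dots,\lceil1/\varepsilon\rceil\}$, the cells with $\varepsilon^{r+1}\sqrt\nu<|\zeta_i|\le\varepsilon^r\sqrt\nu$ have total squared norm at most $\varepsilon Q\nu$. Put $S=\{i:|\zeta_i|>\varepsilon^r\sqrt\nu\}$. Then $A_S$ occurs, and the size of $S$ is bounded in terms of $Q$ and $\varepsilon$. Treating the cells in this shell and the smaller cells separately, we get
$$|\langle M\zeta^S,M\zeta^{S^c}\rangle|\le m^*Q\sqrt\varepsilon\,\nu+K\varepsilon^{r+1}\sqrt\nu\sum_{i\in S}|\zeta_i|\le K\sqrt\varepsilon\,l ,$$
with $K$ independent of $\varepsilon$.

If also $|\xi|^2>xl$, there is therefore $y\in\varepsilon\mathbb Z\cap[0,x]$ with
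$$|M\zeta^S|^2\ge yl,\qquad|M\zeta^{S^c}|^2\ge(x-y-K\sqrt\varepsilon)\,l .$$
For fixed $S$ the events in (A.5) and (A.6) are independent. The number of pairs $(S,y)$ is polynomial in $l$. Summing over them and letting $\varepsilon\to0$ gives $P(|\xi|^2>xl)\le e^{-lI_\kappa(x)+o(l)}$.

*Lower bound for $0<\kappa\le\infty$.* Suppose first that $\kappa<\infty$, and fix $y\in[0,x]$. By continuity of $J$, there is a profile $u$ with
$$\sum_k\langle u-1,g_k\rangle^2>y/\kappa,\qquad\int\Phi(u)\le J(y/\kappa)+\varepsilon .$$
After an integer translation it involves only indices $0\le k<r_0$. The large deviation principle above shows that $\sum_{k<r_0}\xi_k^2>yl$ with probability at least $e^{-l\kappa(J(y/\kappa)+\varepsilon)-o(l)}$. If $\kappa=\infty$, omit this step and put $y=0$.

Arrange the other coordinates in groups of length $r$, separated by gaps of length $N$. There are $l/(r+N)+O(1)$ groups, independent of each other and of the first $r_0$ coordinates. Since $\nu\to\infty$, they converge in law, uniformly, to $N(0,\Sigma_r)$. Require each group to have squared norm above $(x-y+\varepsilon)(r+N)$. Together these events imply $|\xi|^2>xl$.

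Multiply the probabilities and let $l\to\infty$. Then let $r\to\infty$, using (2.3), and finally $\varepsilon\to0$. Optimizing over $y$ gives $P(|\xi|^2>xl)\ge e^{-lI_\kappa(x)-o(l)}$.

*Upper bound for $\kappa=0$.* Put $z=x-\bar m$, $L=\log\sqrt{l/\nu}$ and $\Lambda=\sqrt{\nu l}\,L$. Then $\log l=o(\Lambda)$ and $\Lambda=o(l)$. By Lemma 2.1(c), the required exponent is $\Lambda\sqrt z/b$.

Fix $0<\varepsilon'<z/3$ and $\varepsilon>0$, and now let $S=\{i:|\zeta_i|>\varepsilon\sqrt l\}$. Since $\log(1+u)/u$ decreases and $\nu$ is bounded below, (A.4) implies that eventually
$$P(|\zeta_i|>r)\le K\exp\{-cr-cr^2\Lambda/(\varepsilon l)\},\qquad0\le r\le\varepsilon\sqrt l ,$$
with $c$ and $K$ independent of $\varepsilon$.

Let $D_k=(M\zeta^{S^c})_k^2$ and $t=c_1\Lambda/(\varepsilon l)$, so that $t\to0$. For a small $c_1$ independent of $\varepsilon$, the last bound gives $E(D_k^2e^{NtD_k})\le K$. Also $ED_k\to\bar m$ uniformly. The $D_k$ within one residue class modulo $N$ are independent, so Hölder's inequality gives
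$$Ee^{t\sum_kD_k}\le\prod_k\big(Ee^{NtD_k}\big)^{1/N}\le e^{tl(\bar m+o(1))}.$$
Consequently
$$P\{|M\zeta^{S^c}|^2>(\bar m+\varepsilon')l\}\le e^{-c_1\varepsilon'\Lambda/(2\varepsilon)}.$$
Independence of the cells also gives $P(\#S\ge Q)\le(Kl)^Qe^{-cQ\varepsilon\Lambda}$ for every integer $Q$. Take $\varepsilon$ small and then $Q$ large, so that both probabilities are at most $e^{-\Lambda\sqrt z/b}$.

Outside these two events, suppose that the cells of $S$ contain at most $n_1=\sqrt{\nu l(z-3\varepsilon')}/b$ points. Each point contributes a vector of norm at most $(b+o(1))/\sqrt\nu$ to $M\zeta^S$. The compensator contributes $O(Q\sqrt\nu)=o(\sqrt l)$. Thus
$$|M\zeta^S|^2\le(z-3\varepsilon'+o(1))\,l,\qquad\sum_{i\in S}|\zeta_i|\le K\sqrt l .$$
The cross term in $|\xi|^2$ is at most $K\varepsilon l$, which is below $\varepsilon'l$ if $\varepsilon$ was taken small enough. Hence $|\xi|^2<xl$.

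Finally, by the Poisson tail bound, the probability that some $Q$ cells contain more than $n_1$ points is at most
$$(Kl)^Q(KQ\nu/n_1)^{n_1}=e^{-(1+o(1))n_1L}.$$
Letting $\varepsilon'\to0$ gives the upper bound.

*Lower bound for $\kappa=0$.* Take $V$ from (A.1). The probability that $V$ contains exactly $n_2=\lceil\sqrt{\nu l(z+\varepsilon)}/(b-\varepsilon)\rceil$ points is $e^{-(1+o(1))n_2L}$. On this event the contribution of $V$ to $\xi$ has squared norm between $(z+\varepsilon-o(1))l$ and $Kl$. It occupies a bounded number of coordinates.

The contribution of the complement of $V$ is independent of this event. It has squared norm $(\bar m+o_P(1))l$ and is $O_P(1)$ on those coordinates. Thus $|\xi|^2>xl$ with conditional probability tending to one. Let $\varepsilon\to0$. □

### Proof of Theorem 3.1

*Removing the Kaplan–Meier weights.* Define $\bar\beta_{jk}$ like $\hat\beta_{jk}$, with $G$ in place of $\hat G_n$. It is unbiased for $\beta_{jk}$. Put
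$$(\theta_{jk},\ \bar\xi_{jk},\ \hat\xi_{jk})=\sqrt n\,2^{-jd}\,(\beta_{jk},\ \bar\beta_{jk}-\beta_{jk},\ \hat\beta_{jk}-\beta_{jk}).$$
The scaling coefficients are treated as one more copy of level $j_0$, which is always kept.

The inequality of Bitouzé, Laurent, and Massart (1999), with the roles of $F$ and $G$ exchanged, states that for an absolute constant $K$,
$$P\big(\sqrt n\,\|(1-F)(\hat G_n-G)\|_\infty>t\big)\le2.5\,e^{-2t^2+Kt}.\tag{A.7}$$

Let $q=l\log n$. Let $\Omega$ be the event on which $\sup_{[0,T]}|\hat G_n-G|\le\sqrt{q/n}$ and, for all indices with $j\le R$,
$$|\bar\xi_{jk}|\le q,\qquad\#\{i:\delta_i=1,\ 2^jZ_i\in[k,k+N]\}\le qn2^{-j}.$$
Since $2^R\le n$, (A.7) and Bernstein's inequality give $P(\Omega^c)\le e^{-cq}$, uniformly over $\mathcal F$. This is eventually smaller than every power of $n$, and than $e^{-Kl}$ for every $K$. On $\Omega$,
$$|\hat\xi_{jk}-\bar\xi_{jk}|\le Kq^{3/2}2^{-j/2}.\tag{A.8}$$
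Call a level *fine* if $2^j\ge q^4$. On $\Omega$, we have $|\hat\xi_B-\bar\xi_B|=o(\sqrt l)$ uniformly over blocks at fine levels.

*Passing to the Poisson model.* Take a complete block $B$ at a fine level. Its supporting interval has length $O(q^{-3})$. Let $x_B\in\Delta$ lie within $1/q$ of that interval.

Suppose first that the sample size is Poisson with mean $n$. After rescaling time, $\bar\xi_B=(-1)^d\sqrt{v(x_B)}\,\xi$, where $\xi$ is as in Lemma A.1 with
$$\nu=n2^{-j}h(x_B),\qquad\rho=h/h(x_B),\qquad w=\bar G(x_B)/\bar G .$$
By (C1) and (C2), $\rho$ and $w$ tend to one uniformly.

Let $\pi_B$ be the probability that an observation is uncensored and falls in the supporting interval. Given their number $k$, such observations have the same law under the fixed and the Poisson sample size. The ratio of the two probabilities of $k$ is
$$\frac{P\{\mathrm{Poisson}(n(1-\pi_B))=n-k\}}{P\{\mathrm{Poisson}(n)=n\}} .$$
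By Stirling's formula this is at most $K$, and it is at least $c$ when $|k-n\pi_B|\le\sqrt n$. If $2^j$ is at least a positive power of $n$, the other values of $k$ have Poisson probability at most $e^{-n^c}$.

Let $C>\bar mv^*$. Then $C/v(x_B)$ stays in a compact subset of $(\bar m,\infty)$, and Lemma A.1 applies along every convergent sequence of parameters. Hence there is $\varepsilon'>0$, with $2\varepsilon'<\min(1,\sqrt C)$, such that for large $n$, uniformly in $f$, $B$ and $x_B$,
$$P\{|\bar\xi_B|>(\sqrt C-2\varepsilon')\sqrt l\}\le Ke^{-(1-\varepsilon)\,l\,I_{\nu/l}(C/v(x_B))}\le Ke^{-(1-\varepsilon)\Gamma_n(C)}.\tag{A.9}$$
The second inequality uses $I_{2\kappa}\ge I_\kappa$. A short block is covered by completing it. At level $R$ we likewise obtain
$$P\{|\bar\xi_B|>(\sqrt C+2\varepsilon')\sqrt l,\ \Omega\}\ge c\,e^{-(1+\varepsilon/2)\,l\,I_{\nu/l}(C/v(x_B))}.\tag{A.10}$$
Here the exceptional events are negligible because the right side is at least $e^{-Kl}$.

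If $C<\bar mv^*$, then $\Gamma_n(C)=0$ and the outer inequality in (A.9) is trivial.

*Part (i).* Up to the factor $4^{jd}/n$, the loss of a block is
$$\mathcal L_B=|\hat\xi_B|^2\,\mathbf 1(B\text{ kept})+|\theta_B|^2\,\mathbf 1(B\text{ discarded})\le2Cl+2|\hat\xi_B|^2 .\tag{A.11}$$
By orthonormality, $\mathcal R_n(f)\le S_1+S_2+S_3+S_4$, with the four terms described below.

*Bound for $S_1$, the levels above $R$.* This term is part of $\mathcal O_n(f)$.

*Bound for $S_2$, the levels up to $R$ on $\Omega^c$ and the levels that are not fine on $\Omega$.* Both $|\hat\beta_{jk}|$ and $|\beta_{jk}|$ are at most $K2^{j(d+1/2)}$. So $\Omega^c$ contributes at most $Kn^{2d+2}P(\Omega^c)=O(1/n)$. On $\Omega$, (A.8) and (A.11) show that the levels with $2^j<q^4$ contribute $n^{-1+o(1)}$.

*Bound for $S_3$, the fine blocks with $|\theta_B|\ge\varepsilon'\sqrt l$, on $\Omega$.* Since $E|\bar\xi_B|^2\le Kl$, (A.11) gives
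$$E(\mathcal L_B;\Omega)\le Kl\le K(\varepsilon')^{-2}\min(|\theta_B|^2,l).$$
Hence $S_3\le K\mathcal O_n(f)$.

*Bound for $S_4$, the other fine blocks, on $\Omega$.* The discarded ones contribute at most $\mathcal O_n(f)$. A kept one has $|\bar\xi_B|>(\sqrt C-2\varepsilon')\sqrt l$ and $\mathcal L_B\le Klq^2$. By (A.9),
$$S_4\le\mathcal O_n(f)+Kq^2n^{-1}2^{(2d+1)R}e^{-(1-\varepsilon)\Gamma_n(C)}.$$

Adding the four bounds proves (i). For a random constant, include in $\Omega$ the event that it lies in $[C,C']$, and replace $C$ by $C'$ in (A.11).

*Part (ii).* On the event in (A.10) we have $|\hat\xi_B|>(\sqrt C+\varepsilon')\sqrt l$. If $B$ is kept, then $\mathcal L_B\ge Cl$. If it is discarded, then $|\theta_B+\hat\xi_B|\le\sqrt{Cl}$, so $|\theta_B|\ge\varepsilon'\sqrt l$. Thus $\mathcal L_B\ge cl$ in either case, and the same is true for any lower threshold.

For $C>\bar mv^*$, choose $f_n$ and $x_n$ attaining the infimum in $\Gamma_n(C)$ within a factor $1+o(1)$. At least $c2^R/(lq)$ complete blocks at level $R$ are supported in $\Delta\cap[x_n-1/q,x_n+1/q]$. Apply (A.10) to each with $x_B=x_n$. Bessel's inequality then gives (ii).

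For $C<\bar mv^*$, fix $f$, $x$ and $\varepsilon'$ with $\bar mv(x)>(\sqrt C+2\varepsilon')^2$. By the first assertion of Lemma A.1, the probability in (A.10) is bounded away from zero for the blocks within $1/q$ of $x$. The same argument applies. □

### Proof of Theorem 3.2

We have $\min(y^2,t^2)\le y^{\bar p}t^{2-\bar p}$ for $y,t\geq0$, and $|\beta_B|^{\bar p}\le\sum_{k\in B}|\beta_{jk}|^{\bar p}$. By (2.1), level $j\le R$ therefore contributes to $\mathcal O_n(f)$ at most
$$K4^{jd}\min\big\{(2^j+l)/n,\ (l/n)^{1-\bar p/2}\,2^{-j\bar p\sigma}\big\}.$$
Use the first bound up to $2^j\asymp(nl^{2/\bar p-1})^{1/(2s+1)}$ and the second beyond it. Since $\bar p\sigma>2d$, the sum is $O(r_n)$. The levels above $R$ contribute $O(4^{-R(\sigma-d)})=o(r_n)$.

Next,
$$n^{-1}2^{(2d+1)R}=n^{\gamma+o(1)}r_n .$$
The criterion in terms of $\Gamma_n(C)/\log n$ now follows from Theorem 3.1. Along any subsequence on which this ratio stays below $\gamma-c$, a power of $n$ is lost, both for $C$ and for all smaller constants.

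(i) For fixed $C>\bar mv^*$, Lemma 2.1(a)–(c) gives
$$\Gamma_n(C)\asymp\sqrt{\mu_nl}\,\log\big(1+\sqrt{l/\mu_n}\big).$$
If the lower limit in (i) is zero, no constant is adequate. If it is positive, a large constant is adequate, because $\Gamma_n(C/\theta^2)\ge\Gamma_n(C)/\theta$ for $0<\theta\le1$.

(ii) By Lemma 2.1(b), $\Gamma_n(C)=l\,I(C/v^*)$ for large $n$. Hence $\Gamma_n(C)/\log n\to\ell\,I(C/v^*)$, which gives (3.2).

(iii) Here $\mu_n/l\to0$ and $\sqrt{\mu_nl}\,\log\sqrt{l/\mu_n}\sim\sqrt\ell\,\log n$. Since $h/v=\bar G^2$, Lemma 2.1(c) gives, for $C>\bar mv^*$,
$$\frac{\Gamma_n(C)}{\log n}\to\frac{\sqrt\ell}{b}\inf_{f\in\mathcal F,\,x\in\Delta}\bar G(x)\sqrt{C-\bar mv(x)} .$$
Comparing this limit with $\gamma$ gives (3.3). □

### Proof of Theorem 3.3

(i) Put $\nu=n2^{-j}f_0(x_0)\bar G(x_0)$, so that $\nu/l\to\infty$. The probability under $f_0$ follows from Lemma A.1 and the two reductions in the proof of Theorem 3.1.

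Under $f_n$, the same reductions give $|\bar\xi_B|^2/l\to v_0\bar m$ in probability and $|\hat\xi_B-\bar\xi_B|=o_P(\sqrt l)$. The covariance matrix of $\bar\xi_B$ has bounded norm, so
$$|\theta_B+\bar\xi_B|^2=|\theta_B|^2+v_0\bar ml+o_P(l)+O_P(|\theta_B|).\tag{A.12}$$
The second claim follows.

(ii) Number the indices of $B$ from zero, and let $\tilde g_k$ be the corresponding translates of $(-1)^d\psi^{(d)}(2^j\,\cdot)$. For $\mathbf y\in\mathbb R^l$ with $|\mathbf y|^2\le Kl$, put $u_{\mathbf y}=\nu^{-1/2}\sum_ky_k\tilde g_k$. Then
$$\|u_{\mathbf y}\|_\infty\to0,\qquad\|u_{\mathbf y}\|_1\le n^{-1/2+o(1)}\,2^{-j/2}.$$
All estimates below are uniform in such $\mathbf y$.

Let $f_{\mathbf y}$ be the density whose hazard rate is $e^{u_{\mathbf y}}$ times that of $f_0$. It equals $f_0$ to the left of the block, and $f_{\mathbf y}=f_0e^{u_{\mathbf y}}(1+O(\|u_{\mathbf y}\|_1))$ everywhere. It therefore tends to $f_0$ uniformly on $[0,T]$, and
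$$\theta_B(f_{\mathbf y})=\sqrt{v_0}\,\Sigma_l\mathbf y+o(\sqrt l).\tag{A.13}$$

Let $N_n(x)=\#\{i:Z_i\ge x\}$. The log-likelihood ratio of $f_{\mathbf y}$ to $f_0$ is
$$\sum_i\delta_iu_{\mathbf y}(Z_i)-\int(e^{u_{\mathbf y}}-1)\,N_n\,\frac{f_0}{1-F_0} .$$
Let $\Omega'$ be the event $\|N_n-n(1-F_0)\bar G\|_\infty\le\sqrt n\log n$. Its probability under $f_{\mathbf y}$ tends to one, since $\|F_{\mathbf y}-F_0\|_\infty=o(n^{-1/2})$. On $\Omega'$ the log-likelihood ratio equals
$$\langle\mathbf y,\xi'\rangle-\tfrac12\mathbf y^\top\Sigma_l\mathbf y+o(l),\qquad 
\xi'_k=\nu^{-1/2}\Big\{\sum_i\delta_i\tilde g_k(Z_i)-n\int\tilde g_kf_0\bar G\Big\}.$$

Put $t=I'(\bar m+z)$, and draw $\mathbf y$ from the centred normal law with covariance $2t(\mathrm{Id}-2t\Sigma_l)^{-1}$. By Szegő's theorem and Chebyshev's inequality,
$$\frac{|\Sigma_l\mathbf y|^2}{l}\to\frac1{2\pi}\int_{-\pi}^\pi\frac{2tm^2}{1-2tm}=z\quad\text{in probability}.$$
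Condition this prior on a set of probability tending to one, on which the convergence is uniform and $|\mathbf y|^2\le Kl$. By (A.13), $\mathcal E(f_{\mathbf y})\to z$ on this set.

Let $\bar P$ be the resulting mixture of sample distributions. A Gaussian integration gives, on $\Omega'$,
$$\frac{d\bar P}{dP_{f_0}}\le e^{o(l)}\det(\mathrm{Id}-2t\Sigma_l)^{1/2}\,e^{t|\xi'|^2}.$$
Under $f_{\mathbf y}$ the mean of $\xi'$ is $\Sigma_l\mathbf y+o(\sqrt l)$. As in (A.12), $|\xi'|^2/l\to\bar m+z$ in $\bar P$-probability. The likelihood ratio is therefore at most $e^{lI(\bar m+z)+o(l)}$ with $\bar P$-probability tending to one. Hence
$$\bar P(A_n)\le o(1)+e^{l\{I(\bar m+z)-I(\lambda)\}+o(l)}\to0 .$$
Some $\mathbf y$ in the conditioning set satisfies $P_{f_{\mathbf y}}(A_n)\le\bar P(A_n)$. Take $f_n=f_{\mathbf y}$. □
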